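# A Square Law for Softmax Policy Gradient under Self-Play in Zero-Sum Rock–Paper–Scissors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In simulations of softmax policy gradient (PG) under self-play in standard rock–paper–scissors, individual policies move to the pure strategies while the expected policy settles at the Nash equilibrium. We ask whether the second effect survives when the stakes are unequal, and show that it does not. Consider a three-action symmetric zero-sum game whose unique equilibrium $p$ is fully mixed, and let $q_k=p_k^2/\sum_jp_j^2$. Assume bounded rewards and a nondegenerate baseline, such as zero. With a small constant learning rate $\alpha$, the time-averaged policy after $t$ steps is at expected distance $O(\alpha+1/(\alpha\sqrt t))$ from $q$. With a constant baseline and a fixed reward law, the expected policy itself tends to $q$ as $t\to\infty$ and then $\alpha\to0$. With learning rates of order $t^{-\gamma}$, $0<\gamma<1$, the time average converges almost surely to $q$ if $\gamma\le1/2$, and for non-uniform $p$ only then. Behind these results is an exact identity: on every trajectory of the mean dynamics, the average of $\pi_k^2$ is proportional to $p_k^2$. With more actions, the identity holds for the mean dynamics after averaging over an explicit invariant measure, but it can fail on single trajectories.

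## KEYWORDS

policy gradient, self-play, zero-sum games, time averages, stochastic dynamics

## 1 INTRODUCTION

Learning in zero-sum games often cycles, and the usual remedy is to average. Under the replicator dynamics with a fully mixed equilibrium, and under multiplicative weights with suitable learning rates, the average strategy approaches equilibrium even when the current strategy does not [6, 10].

Softmax policy gradient (PG) [18] is closely related to the replicator dynamics [3]. Leung, Hu and Leung [14] showed that the noise of its action sampling can change the predictions of its mean dynamics. One of their observations concerns self-play in standard rock–paper–scissors (RPS). There the distribution of the policy splits into three parts near the pure strategies, and yet the expected policy converges to the Nash equilibrium.

This suggests that PG may still find the equilibrium on average, by occupying each pure strategy with its equilibrium probability. Standard RPS cannot test the suggestion, since any symmetric answer is uniform. We therefore ask: *with what probabilities does PG occupy the pure strategies when the equilibrium is not uniform?*

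For three actions and small learning rates, the answer is the normalized square of the equilibrium,
$$q_k=\frac{p_k^2}{p_1^2+p_2^2+p_3^2}.$$
For example, the equilibrium $(\frac12,\frac14,\frac14)$ is played as $(\frac23,\frac16,\frac16)$. Under the assumptions of Section 3, we prove this for the discrete algorithm itself, with no diffusion approximation. We treat the time average at a small constant learning rate (Theorem 4.5), the expected policy at a single late time (Theorem 4.6), and the almost sure limit under decreasing learning rates (Theorem 4.7).

The mean dynamics and the noise have separate roles. The mean dynamics confines the average policy to the segment from $p$ to $q$, at a position fixed by a conserved quantity (Theorem 4.2). The noise drives that quantity to infinity and so selects the endpoint $q$. The segment also appears in games of any size with a fully mixed equilibrium, once we average over an invariant measure (Theorem 4.3).

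## 2 RELATED RESEARCH

**Learning Dynamics of Policy Gradient.** Bernasconi *et al.* [3] write the mean dynamics of softmax PG as a replicator dynamics with transformed payoffs. Hennes *et al.* [8] explain why PG lacks the no-regret guarantee of the replicator dynamics, and compare their time averages numerically in a biased RPS game. Leung *et al.* [14] model the sampling noise by a diffusion. They give sufficient conditions for a stationary distribution in strictly stable games and study the null stable case by simulation. We know of no earlier formula for the limiting average policy of PG in these games.

**Policy Gradient in Bandits.** Against a fixed environment with a unique best action, PG converges at any constant learning rate [15], although its regret is sensitive to that rate [2, 11, 13]. Conservation of the sum of the logits is a standard tool in this literature. The variables $e^{-y_k}$ that we use appear, for example, in the regret analysis of Jia and Ouyang [11].

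**Stochastic Dynamics in Zero-Sum Games.** Continuous-time regularized learning preserves an energy and a volume in zero-sum games with a fully mixed equilibrium [16]. Discretization [1] and noise [4] push it toward the boundary. Hofbauer and Imhof [9] relate the time averages of a stochastic replicator dynamics to the equilibria of a modified game. Our proofs use two classical ideas: averaging a perturbed Hamiltonian system over its cycles [5], and perturbed test functions [12]. For PG the noise depends on the state and the cycle length is unbounded, so we prove the estimates directly.

## 3 PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_k$ is the $k$-th basis vector.

### 3.1 Null Stable Games

A symmetric game with $d\times d$ payoff matrix $A$ is *null stable* if $z^\top Az=0$ whenever $\sum_kz_k=0$. Equivalently, $M_{ij}=A_{ij}-A_{jj}$ is antisymmetric. Symmetric zero-sum games are the case $A=M$. Against a policy $\pi$, the excess payoff of action $k$ is
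$$u_k=(A\pi)_k-\pi^\top A\pi=(M\pi)_k.$$
A fully mixed $p$ is a symmetric equilibrium exactly when $Mp=0$. For such a $p$ we put $q_k=p_k^2/\|p\|^2$.

**Definition 3.1.** *A* cyclic game *is a null stable game with three actions, $M\ne0$, and a fully mixed symmetric equilibrium $p$.*

We index its actions modulo 3. After relabelling, $Mp=0$ gives
$$M_{k+1,k}=-M_{k,k+1}=\sigma p_{k-1}\quad\text{for some }\sigma>0.\tag{1}$$
These are the RPS games with arbitrary positive stakes. We write $P=p_1p_2p_3$ and $\kappa=\sigma P$.

### 3.2 Policy Gradient under Self-Play

The agent holds logits $y(t)$ and plays $\pi_k=e^{y_k}/Z$, where $Z=\sum_je^{y_j}$. At step $t$, the agent and its copy draw actions $I_t$ and $J_t$ independently from $\pi(t)$. The agent receives a reward $r_t$ with conditional mean $A_{I_tJ_t}$ and updates
$$y(t+1)=y(t)+\alpha_t\,g_t\,(e_{I_t}-\pi(t)),\qquad g_t=r_t-b_t.\tag{2}$$
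The baseline $b_t$ may depend on the past. The initial logits are deterministic. Their sum is conserved, and we normalize it to zero.

**Assumption 3.2.** *There are $R,r_0>0$ such that $|g_t|\le R$ and, for all $i\ne j$, the conditional mean of $g_t^2$ given the past and $(I_t,J_t)=(i,j)$ is at least $r_0^2$.*

The algorithm of [14] has $r_t=A_{I_tJ_t}$ and a constant baseline $b$. It satisfies the assumption whenever $b$ is not an off-diagonal payoff, and in particular when $b=0$ in a zero-sum cyclic game. Random win/lose rewards $\pm1$ with baseline zero also satisfy it.

The expected increment of $y_k$ is $\alpha_t\pi_ku_k$. The *mean dynamics* is therefore
$$\dot y_k=\pi_ku_k,\tag{3}$$
and we write $\mathcal Lf$ for the derivative of a function $f$ along it.

## 4 THE AVERAGE POLICY OF POLICY GRADIENT

We first derive exact identities for the mean dynamics and then state their consequences for the stochastic algorithm. Proofs not given here are in the appendix.

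### 4.1 Mean Dynamics in Cyclic Games

Define
$$W_k=p_ke^{-y_k},\qquad V=\sum_kW_k,\qquad h=1/Z,\qquad \rho_k=\pi_k/p_k.$$
Then $\rho_kW_k=h$, so $\mathcal LW_k=-hp_ku_k$ and $\mathcal LV=-h\,p^\top M\pi=0$. The conserved quantity $V$ is strictly convex and coercive on the plane $\sum_ky_k=0$, and is smallest where $\pi=p$.

In a cyclic game, $W_1W_2W_3=P$. Together with (1), this gives
$$\mathcal LW_k=\kappa h(\rho_{k+1}-\rho_{k-1}),\qquad hW_kW_{k\pm1}=P\rho_{k\mp1}.\tag{4}$$

**Lemma 4.1.** *In a cyclic game, let $F_k=3W_k^2V-2W_k^3$. Then*
$$\mathcal LF_k=6\kappa P\,(\rho_{k+1}^2-\rho_{k-1}^2),\qquad \mathcal Ly_k=\kappa\,\rho_k(\rho_{k-1}-\rho_{k+1}).\tag{5}$$

*Proof.* Since $\mathcal LV=0$, we have $\mathcal LF_k=6W_k(W_{k+1}+W_{k-1})\mathcal LW_k$. By (4), this is $6\kappa P(\rho_{k-1}+\rho_{k+1})(\rho_{k+1}-\rho_{k-1})$. The second identity follows from $\mathcal Ly_k=\rho_kp_ku_k$ and (1). ∎

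These identities constrain the average policy. Let $\langle\cdot\rangle$ be any average over policies. Suppose that the numbers $\langle\rho_k^2\rangle$ differ from one another by at most $\epsilon$, and likewise the numbers $\langle\rho_j\rho_k\rangle$ with $j\ne k$. Put $\lambda=\langle\rho_1^2\rangle$ and $\mu=\langle\rho_1\rho_2\rangle$. Then
$$\langle\pi_k\rangle=\sum_j\langle\pi_j\pi_k\rangle=\mu p_k+(\lambda-\mu)p_k^2+O(\epsilon).$$
Summing over $k$ determines $\lambda-\mu$, and we obtain
$$\langle\pi\rangle=\mu p+(1-\mu)q+O(\epsilon),\qquad 1-\mu=\tfrac12\|p\|^2\langle(\rho_1-\rho_2)^2\rangle+O(\epsilon).\tag{6}$$
This step is valid for any number of actions.

**Theorem 4.2.** *In a cyclic game, time averages exist along every trajectory of the mean dynamics. There are $\lambda>0$ and $\mu\in(0,1]$, depending on the trajectory, such that*
$$\langle\pi_k^2\rangle=\lambda p_k^2\quad\text{for all }k,\qquad \langle\pi\rangle=\mu p+(1-\mu)q.$$
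*Moreover, $\mu=1$ only at the equilibrium, and $\mu\le CV^{-3/2}$ for a constant $C$ depending on the game.*

Thus the equilibrium is proportional to the *root mean square* of the policy. When the policy is almost always nearly pure, $\pi_k^2$ and $\pi_k$ have nearly the same average, and the square appears.

### 4.2 Mean Dynamics in Larger Games

With more actions, a level set of $V$ contains many trajectories. The same law holds for their ensemble.

**Theorem 4.3.** *Let a null stable game with $d\ge3$ actions have a fully mixed symmetric equilibrium $p$. For $v>\min V$, let $m_v$ be the probability measure on $\{\sum_ky_k=0,\ V\le v\}$ with density proportional to $Z^2$. Then $m_v$ is invariant under the mean dynamics, and*
$$\int\pi_k^2\,dm_v=\lambda_vp_k^2,\qquad \int\pi\,dm_v=\mu_vp+(1-\mu_v)q,$$
*where $0<\mu_v<1$ and $\mu_v=O(v^{-d}\log^{d-1}v)$ as $v\to\infty$. If $p$ is not uniform, the time-averaged policy converges to a point other than $p$ for a set of initial logits of positive Lebesgue measure.*

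The ensemble average cannot be omitted.

**Proposition 4.4.** *There is a five-action symmetric zero-sum game with a unique, fully mixed equilibrium $p$ and a periodic trajectory of the mean dynamics on which $\langle\pi_k^2\rangle$ is not proportional to $p_k^2$.*

### 4.3 Constant Learning Rate

We now return to the algorithm (2). Write $\bar\pi(t)=\frac1t\sum_{s<t}\pi(s)$.

**Theorem 4.5.** *Consider a cyclic game under Assumption 3.2. There are $\alpha_*>0$ and $C$, depending only on $A$, $R$, $r_0$ and $y(0)$, such that for every constant learning rate $\alpha\le\alpha_*$ and every $t\ge1$,*
$$\mathbb E\,\|\bar\pi(t)-q\|\le C\Big(\alpha+\frac1{\alpha\sqrt t}\Big).$$

The quantity plotted in [14] is the expected policy at a given time. A time average does not determine it, because different runs could cycle in step with one another. The noise prevents this.

**Theorem 4.6.** *Consider a cyclic game under Assumption 3.2. Suppose that the baseline is constant and that the conditional law of the reward depends only on $(I_t,J_t)$. Then, for constant learning rates $\alpha$ and every continuous function $\chi$ on the simplex,*
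$$\lim_{\alpha\to0}\ \limsup_{t\to\infty}\ \Big|\mathbb E\,\chi(\pi(t))-\sum_kq_k\chi(e_k)\Big|=0.$$
*In particular, $\lim_{\alpha\to0}\limsup_{t\to\infty}\|\mathbb E\,\pi(t)-q\|=0$.*

So in this double limit the distribution of the policy splits into three parts, as observed in [14], and their masses are $q_1,q_2,q_3$.

### 4.4 Decreasing Learning Rates

With a decreasing learning rate, the law holds along individual runs.

**Theorem 4.7.** *Consider a cyclic game under Assumption 3.2, and let $\alpha_t=a(t+1)^{-\gamma}$ with $a>0$ and $0<\gamma<1$. The following hold almost surely.*

i. *If $\gamma\le1/2$, then $\bar\pi(t)\to q$.*

ii. *If $\gamma>1/2$, then $\bar\pi(t)$ approaches the segment from $p$ to $q$. If $p$ is not uniform, then $\liminf_t\|\bar\pi(t)-q\|>0$.*

iii. *For every such $\gamma$, the vector with entries $(\sum_{s<t}\pi_k(s)^2)^{1/2}$, normalized to sum to one, converges to $p$.*

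Part (i) includes the common schedule $\alpha_t\propto1/\sqrt t$. Part (iii) shows how to recover the equilibrium from a run whose ordinary average misses it.

## 5 EXAMPLES

The following values are computed from the formulas above; we report no simulations. In a zero-sum cyclic game, (1) shows that action $k$ earns
$$(Aq)_k=\frac{\sigma\,p_{k-1}p_{k+1}(p_{k-1}-p_{k+1})}{\|p\|^2}$$
against $q$. Some action earns a positive amount unless $p$ is uniform. Under Theorem 4.7(i), the average regret $\max_k(A\bar\pi(t))_k$ converges to the largest of these amounts.

| Stakes (P over R, S over P, R over S) | Equilibrium $p$ | Limit $q$ | Limiting average regret |
|---|---|---|---|
| $1,1,1$ | $(1,1,1)/3$ | $(1,1,1)/3$ | $0$ |
| $1,2,1$ | $(2,1,1)/4$ | $(4,1,1)/6$ | $1/3$ |
| $3,1,2$ | $(1,2,3)/6$ | $(1,4,9)/14$ | $3/7$ |

**Table 1: Equilibrium and limiting average policy, in the order Rock, Paper, Scissors.**

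The first row is the game simulated in [14]. Up to scaling, it is the only zero-sum cyclic game in which $q=p$.

## 6 CONCLUSIONS

In cyclic games, self-play PG with a small constant learning rate occupies the pure strategies with probabilities close to the normalized squares of their equilibrium probabilities. The agreement with the Nash equilibrium in standard RPS is a consequence of symmetry. Two questions remain open. At a fixed learning rate, we have not shown that the expected policy has an exact limit. With more than three actions, our results concern only the mean dynamics, and Proposition 4.4 suggests that the stochastic answer depends on how the noise distributes mass among trajectories.

## A PROOFS FOR THE MEAN DYNAMICS

The game is cyclic except in Sections A.3 and A.4. Positive constants $c,C$ may change from line to line. They depend only on $A$, $R$, $r_0$, a bound on $\|y(0)\|$, and the test functions in use.

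### A.1 Averaging near the Boundary

Put $w=W/V$, a point of the simplex, and $\eta=1-\|\pi\|^2$. For distinct $i,j,k$ we have $\pi_i\pi_j=h^2W_k/p_k$. Hence
$$c\,h^2V\le\eta\le Ch^2V.$$
As $\eta\le1$, it follows that
$$h\le CV^{-1/2},\qquad \eta\le ChV^{1/2}.\tag{7}$$

Since $w_1w_2w_3=P/V^3$, the point $w$ is near the boundary of the simplex when $V$ is large. Parametrize *side $j$*, where $w_j=0$, by $s=w_{j-1}\in[0,1]$. The end of side $j$ is the start of side $j+1$.

**Lemma A.1.**

i. *Given smooth functions $v_1,v_2,v_3$ on the simplex, put $\bar v=\frac{6P}{\|p\|^2}\sum_j\int_{\text{side }j}v_j\,ds$. There is a smooth $\Phi(w)$ such that*
$$hV^2\sum_j\rho_jv_j(w)=V^3\mathcal L\Phi+\bar v+O(\eta).$$

ii. *There is an $\mathbb R/\mathbb Z$-valued function $\varphi(w)$, smooth away from the centre, that maps the boundary homeomorphically onto $\mathbb R/\mathbb Z$ and side $j$ onto an arc of length $q_j$. On $\{\min_kw_k\le1/10\}$ it satisfies*
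$$V^3\mathcal L\varphi=\omega+O(\eta),\qquad \omega=6\kappa P/\|p\|^2.$$

*Proof.* We use three observations.

First, a continuous function on the boundary that is smooth on each closed side has a smooth extension. To see this, subtract the linear function with the same corner values. The remainder on side $j$ has the form $s(1-s)R_j(s)$ with $R_j$ smooth, and $\sum_jw_{j+1}w_{j-1}R_j(w_{j-1})$ extends it.

Second, (4) gives
$$V^3\mathcal L\Phi=\kappa hV^2\sum_j\rho_j(\partial_{j-1}-\partial_{j+1})\Phi,$$
and $\partial_{j-1}-\partial_{j+1}$ is the derivative $d/ds$ along side $j$.

Third, a smooth function that vanishes on side $j$ is $O(w_j)$, and
$$hV^2\rho_jw_j=h^2V=O(\eta),\qquad hV^2\rho_jw_{j+1}w_{j-1}=P\rho_j^2.$$

For (i), define $\Phi$ on side $j$ by $\kappa\,d\Phi/ds=v_j-\bar v\,p_j^2s(1-s)/P$. By the choice of $\bar v$, the three increments sum to zero, so $\Phi$ is well defined on the boundary. Extend it smoothly. The observations give
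$$V^3\mathcal L\Phi=hV^2\sum_j\rho_jv_j-\bar v\|\pi\|^2+O(\eta),$$
and $\|\pi\|^2=1-\eta$.

For (ii), define $\varphi$ on side $j$ by $d\varphi/ds=6q_js(1-s)$. The increments are $q_j$ and sum to one. Subtract the polar angle about the centre, measured in turns and with the same orientation. The difference is real valued; extend it smoothly and add the angle back. Then $V^3\mathcal L\varphi=6\kappa P\sum_jq_j\rho_j^2+O(\eta)=\omega\|\pi\|^2+O(\eta)$. ∎

Apply (i) with every $v_j=1$, and set $\Psi=\max\Phi-\Phi$. Since $\sum_j\rho_j\ge1$, this gives a smooth $\Psi(w)\ge0$ with
$$V^3\mathcal L\Psi\le-hV^2+C.\tag{8}$$

### A.2 Proof of Theorem 4.2

The only rest point is $\pi=p$, where the claims hold with $\lambda=\mu=1$. Every other level set of $V$ is a closed curve without rest points, so every other trajectory is periodic. Averaging (5) over a period shows that (6) holds with $\epsilon=0$.

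Clearly $\mu>0$. If $\mu=1$, then (6), applied with each pair of indices, gives $\rho_1=\rho_2=\rho_3$ throughout, so $\pi=p$. Finally, averaging (8) gives $\langle hV^2\rangle\le C$. By (7), $\mu\le C\langle\eta\rangle\le CV^{-3/2}$. ∎

### A.3 Proof of Theorem 4.3

Multiplying the vector field (3) by $Z^2$ gives the field with components $e^{y_k}\sum_jM_{kj}e^{y_j}$. By antisymmetry, it has zero divergence in $\mathbb R^d$ and is tangent to every plane $\sum_ky_k=\text{const}$. Its divergence within these planes is therefore zero. So (3) preserves $Z^2dy$. It also preserves $V$, and hence $m_v$.

In the coordinates $\log W_k$, the measure $dy$ is Lebesgue measure on the plane $\prod_kW_k=\prod_kp_k$. This measure and $V$ are both invariant under permutations of the $W_k$. Since
$$Z^2\rho_j\rho_k=\frac1{W_jW_k},$$
the integrals $\int\rho_k^2\,dm_v$ are all equal, and so are the integrals $\int\rho_j\rho_k\,dm_v$ with $j\ne k$. Now (6) gives both formulas, with $0<\mu_v<1$.

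On $\{V\le v\}$ we have $1/(W_1W_2)\le Cv^{d-2}$, and this set has volume $O(\log^{d-1}v)$. For large $v$ it contains the region where $W_2,\dots,W_d\in[v/2d,\,v/d]$. That region has constant volume, and on it $W_1^{-2}\ge cv^{2d-2}$. Thus $\mu_v/\lambda_v=O(v^{-d}\log^{d-1}v)$, while $\lambda_v\le\|p\|^{-2}$.

By Birkhoff's theorem, the time-averaged policy converges $m_v$-almost everywhere, and its limit has mean $\mu_vp+(1-\mu_v)q$. This differs from $p$ when $p$ is not uniform. ∎

### A.4 Proof of Proposition 4.4

Let $M$ be standard RPS on actions $1,2,3$ plus $\delta>0$ times standard RPS on actions $3,4,5$. Its kernel consists of the constant vectors, so the equilibrium is unique and uniform. Put $x_k=1/W_k$ and change time by $d\tau=h^2dt$. Then
$$dW/d\tau=-Mx/25,\qquad \rho_k^2\,dt=x_k^2\,d\tau.$$
On a periodic trajectory, the $\tau$-average of $x$ lies in the kernel of $M$. Hence the numbers $\langle\rho_k^2\rangle$ are equal only if the $\tau$-variances of the $x_k$ are equal.

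The linearization at the equilibrium is a positive multiple of $M$ on $\{\sum_kz_k=0\}$. For small $\delta$, its eigenvalues are $\pm i\nu_1,\pm i\nu_2$ with $0<\nu_2<\nu_1$. An eigenvector $z$ for $i\nu_1$ has $|z_5|<|z_1|$, by continuity from $\delta=0$.

We use the Lyapunov centre theorem [17]. It states that if there is a first integral with nondegenerate Hessian at an equilibrium, and no eigenvalue other than the simple pair $\pm i\nu_1$ is an integer multiple of $i\nu_1$, then a family of periodic orbits emanates from the equilibrium, tangent to the corresponding eigenplane. Here the integral is $V$. On the orbit of amplitude $a$, the variance of $x_k$ is $ca^2|z_k|^2+o(a^2)$. For small $a$, the variances of $x_1$ and $x_5$ differ. ∎

## B PROOFS FOR THE STOCHASTIC DYNAMICS

Let the learning rates be deterministic and nonincreasing, with $\alpha_0\le\alpha_*$ for a sufficiently small constant $\alpha_*\le1$. Write $\Delta f$ for a one-step increment and $\mathbb E_t$ for expectation given the past. In one-step estimates we write $\alpha$ for $\alpha_t$. The increments $\xi_k=\Delta y_k$ satisfy
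$$|\xi_k|\le\alpha R,\qquad \mathbb E_t\xi_k=\alpha\pi_ku_k,\qquad \mathbb E_t\xi_k^2\le\alpha^2R^2\pi_k.$$

### B.1 One-Step Estimates

**Lemma B.1.** *Let $f=V^n\Phi(w)$ with $\Phi$ smooth and $n$ real. Then $|\Delta f|\le C\alpha V^n$ and*
$$\mathbb E_t\Delta f=\alpha\mathcal Lf+O(\alpha^2hV^{n-1}),\qquad \mathbb E_t(\Delta f)^2\le C\alpha^2hV^{2n-1}.\tag{9}$$
*The same bounds hold with $n=0$ for $f=\log V$, and for a continuous local branch of $\varphi$ when $\min_kw_k\le1/10$. Moreover,*
$$\mathbb E_t\Delta\log V\ge c\,\alpha^2h/V.\tag{10}$$

*Proof.* We have $\Delta W_k=-W_k\xi_k+O(W_k\xi_k^2)$, and $V$ changes by a bounded factor in one step. The first and second derivatives of $f$ in $W$ are $O(V^{n-1})$ and $O(V^{n-2})$. Since $\pi_kW_k=p_kh$,
$$\mathbb E_t\sum_kW_k\xi_k^2\le C\alpha^2h,\qquad \mathbb E_t\sum_kW_k^2\xi_k^2\le C\alpha^2hV.$$
Taylor's formula gives the bound on $|\Delta f|$ and (9).

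For (10), consider $\theta\mapsto\log\sum_kw_ke^{-\theta\xi_k}$ on $[0,1]$. Its second derivative is a variance under weights that are at least $e^{-2R}w_k$. Hence
$$\Delta\log V\ge-w\cdot\xi+c\operatorname{Var}_w(\xi).$$
The first term has conditional mean zero, since $\mathcal LV=0$. On the event $I_t=k$,
$$\operatorname{Var}_w(\xi)=\sum_{i<l}w_iw_l(\xi_i-\xi_l)^2\ge\alpha^2g_t^2\,w_k(1-w_k)(1-\pi_k)^2.$$
Let $j$ maximize $\pi_j$. Both other actions have probability at most $1/2$, and one of them, say $k$, has $w_k\le1/2$. The event $(I_t,J_t)=(k,j)$ has probability at least $\pi_k/3$. By Assumption 3.2, it contributes at least $c\alpha^2\pi_kw_k=c\alpha^2p_kh/V$. ∎

We record three consequences. By (8) and (9), for $n\in\{0,3,6\}$ and small $\alpha_*$,
$$\mathbb E_t\Delta(V^n\Psi)\le\alpha\big(-\tfrac12hV^{n-1}+CV^{n-3}\big).\tag{11}$$
By (10), convexity and (7),
$$\mathbb E_t\Delta V^{3/2}\ge c\alpha^2hV^{1/2}\ge c\alpha^2\eta.\tag{12}$$
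Finally,
$$\sum_t\alpha_t^2=\infty\quad\Longrightarrow\quad V_t\to\infty\ \text{ almost surely.}\tag{13}$$

To prove (13), use (9) and (10) for $\log V$. For small fixed $\beta>0$,
$$\mathbb E_t\Delta V^{-\beta}\le V^{-\beta}(-c\beta+C\beta^2)\,\alpha^2h/V\le-c'\alpha^2hV^{-1-\beta}.$$
So $V^{-\beta}$ converges and $\sum_t\alpha_t^2h_tV_t^{-1-\beta}<\infty$ almost surely. If the limit were positive, $y$ would be bounded and $h$ bounded below. This would force $\sum_t\alpha_t^2<\infty$.

### B.2 Moments and Time Averages

Put $S_t=1+\sum_{s<t}\alpha_s^2$ and $\varepsilon_t=S_t/(t\alpha_t)$. Let $\langle f\rangle_t=\frac1t\sum_{s<t}f(y(s))$.

**Lemma B.2.** *For $n\in\{3,6\}$,*
$$\mathbb EV_t^n+\sum_{s<t}\alpha_s^2\,\mathbb E[h_sV_s^{n-1}]\le CS_t^{n/3}.\tag{14}$$
*If $f=V^3\Phi(w)$ with $\Phi$ smooth, or if $f=y_k$, then*
$$\mathbb E\,|\langle\mathcal Lf\rangle_t|\le C\varepsilon_t.\tag{15}$$

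*Proof.* By (9), $\mathbb E_t\Delta V^n\le C_1\alpha^2hV^{n-1}$. Put $U_t=V_t^n\big(1+(2C_1+2)\alpha_t\Psi(w_t)\big)$. Since $\Psi\ge0$ and $\alpha_t$ is nonincreasing, (11) gives
$$\mathbb E_t\Delta U\le-\alpha^2hV^{n-1}+C\alpha^2V^{n-3}.$$
Summing proves (14) for $n=3$, and then for $n=6$.

For any real sequence $f_s$, summation by parts writes $\sum_{s<t}\Delta f_s/\alpha_s$ as a linear combination of $f_0,\dots,f_t$ whose coefficients have absolute sum at most $2/\alpha_t$. Divide (11) with $n=6$ by $\alpha_s$, take expectations and sum. With (14), this gives
$$\sum_{s<t}\mathbb E[h_sV_s^5]\le C(tS_t+S_t^2/\alpha_t).\tag{16}$$

Now let $f=V^3\Phi(w)$. By (9),
$$\sum_{s<t}\mathcal Lf(y(s))=\sum_{s<t}\frac{\Delta f_s}{\alpha_s}-\sum_{s<t}\frac{\Delta f_s-\mathbb E_s\Delta f_s}{\alpha_s}+O\Big(\sum_{s<t}\alpha_sh_sV_s^2\Big).$$
The first and third terms have expected absolute value at most $CS_t/\alpha_t=Ct\varepsilon_t$, by summation by parts and (14). The second is a martingale whose second moment is bounded by a constant times (16). Since $S_t\ge t\alpha_t^2$ and $\alpha_t\le1$, that bound is at most $Ct^2\varepsilon_t^2$.

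For $f=y_k$ there is no third term. The first is handled by $|y_k|\le CV^3$, which follows from $y_j\ge-\log(V/p_j)$ and $\sum_jy_j=0$. The martingale has second moment at most $Ct\le Ct^2\varepsilon_t^2$. ∎

Let $\epsilon_t=C\sum_k\big(|\langle\mathcal LF_k\rangle_t|+|\langle\mathcal Ly_k\rangle_t|\big)$ and $\mu_t=\langle\rho_1\rho_2\rangle_t$. By (5), (6) and (15),
$$\bar\pi(t)=q+\mu_t(p-q)+O(\epsilon_t),\qquad 0\le\mu_t\le C\langle\eta\rangle_t,\qquad \mathbb E\,\epsilon_t\le C\varepsilon_t.\tag{17}$$

### B.3 Proof of Theorem 4.5

The bound is trivial if $\alpha\sqrt t<1$, so assume otherwise. Here $\varepsilon_t=\alpha+1/(\alpha t)$. By (12) and (14),
$$\mathbb E\langle\eta\rangle_t\le\frac{C\,\mathbb EV_t^{3/2}}{\alpha^2t}\le\frac{C\sqrt{1+\alpha^2t}}{\alpha^2t}\le\frac C{\alpha\sqrt t}.$$
Substitute this in (17). ∎

### B.4 Proof of Theorem 4.7

Discard the finitely many steps with $\alpha_t>\alpha_*$. The logits after these steps lie in a deterministic bounded set, so the preceding estimates apply from that time on.

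For every $\gamma\in(0,1)$, $\varepsilon_t$ decays at least as a negative power of $t$. Choose $m$ so that $\varepsilon_{t_n}$ is summable along $t_n=n^m$. By (15), $\langle\mathcal Lf\rangle_{t_n}\to0$ almost surely for $f=F_k$, $y_k$ and $V^3\Psi$. Since $t_{n+1}/t_n\to1$, time averages of bounded functions have the same limit points along $t_n$ as along all $t$. In particular, $\epsilon_t\to0$.

Thus the numbers $\langle\rho_k^2\rangle_t$ are asymptotically equal. Their sum is bounded below, which proves (iii).

If $\gamma\le1/2$, then $V_t\to\infty$ by (13). By (8), $\langle hV^2\rangle_{t_n}$ is almost surely bounded. By (7), $\eta\le C\,hV^2\cdot V^{-3/2}$, so $\langle\eta\rangle_{t_n}\to0$. Now (17) proves (i).

If $\gamma>1/2$, then $V_t$ is a submartingale by (10), with bounded expectation by (14). It therefore converges, so $y(t)$ is almost surely bounded and $\liminf\mu_t>0$. By (6), $\limsup\mu_t\le1$. Now (17) proves (ii). ∎

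### B.5 Proof of Theorem 4.6

Under the hypotheses, $y(t)$ is a Markov chain. By Lemma A.1(ii), the phase $\varphi_t=\varphi(w_t)$ advances by about $\alpha\omega/V^3$ per step. We show that the fluctuations of $V$ randomize this phase within order $\alpha^{-1/3}$ cycles.

**Lemma B.3.** *Fix $K>0$ and put $N=K\alpha^{-1/3}$. Let $\alpha\to0$ along any sequence, with initial states and horizons $n$ satisfying*
$$V_0^{3/2}\ge1/\alpha,\qquad |n\alpha\omega/V_0^3-N|\le1.$$
*Lift $\varphi_t$ to $\mathbb R$ by adding its increments. Then $\varphi_n-\varphi_0-n\alpha\omega/V_0^3$ converges in law to a centred normal variable of variance $c_0K^3$, where $c_0>0$ does not depend on $K$ or the sequence.*

*Proof.* Stop all sums at $n$, or earlier if $V$ leaves $[V_0/2,2V_0]$. Constants in this proof may depend on $K$ but not on the initial state.

*Step 1: error terms.* Put $H=\sum_t\alpha h_t/V_t$. By (11) with exponent $0$,
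$$\mathbb EH\le C+Cn\alpha/V_0^3\le CN.$$
Let $f$ be $\log V$, $\varphi$, or a fixed smooth function of $w$. In (9), the accumulated error terms and conditional variances are $O(\alpha H)$, and $\alpha N\to0$. Doob's inequality gives
$$\sup_t\Big|f_t-f_0-\sum_{s<t}\alpha\mathcal Lf(y(s))\Big|\to0\quad\text{in probability.}\tag{18}$$
In particular, $V_t/V_0\to1$ uniformly in probability, so early stopping has vanishing probability. By (7),
$$\sum_t\alpha\eta_t/V_t^3\le CV_0^{-3/2}H\le C\alpha H\to0\quad\text{in probability.}\tag{19}$$

*Step 2: the phase.* Put $\ell_t=(n-1-t)\alpha\omega/V_0^3$, so $\ell_t\le N+1$. By Lemma A.1(ii), (18), (19) and summation by parts,
$$\varphi_n-\varphi_0=\sum_{t<n}\frac{\alpha\omega}{V_t^3}+o_P(1)=\frac{n\alpha\omega}{V_0^3}+\sum_{t<n}\ell_tV_0^3\,\Delta(V_t^{-3})+o_P(1).$$
By (9), the conditional means in the last sum add up to $O(\alpha NH)$. This tends to zero in probability because $\alpha N^2\to0$. What remains is a martingale with increments $O(\alpha N)$.

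*Step 3: its variance.* Let $s_{ij}=\mathbb E[g_t^2\mid I_t=i,J_t=j]$. We have $W\cdot\xi=\alpha g_t(W_{I_t}-h)$, which has conditional mean zero. Also
$$\Delta(V^{-3})=3V^{-4}\,W\cdot\xi+O\Big(V^{-4}\sum_kW_k\xi_k^2\Big),$$
and the remainder has conditional second moment $O(\alpha^4hV^{-7})$. Using $\pi_iW_i=p_ih$,
$$\mathbb E_t(W\cdot\xi)^2=\alpha^2\Big[hV\sum_j\rho_jv_j(w)+O(h^2)\Big],\qquad v_j(w)=p_j\sum_is_{ij}p_iw_i.$$
Apply Lemma A.1(i) to these $v_j$. Assumption 3.2 gives $\bar v>0$, and
$$V^6\operatorname{Var}_t\Delta(V^{-3})=9\alpha^2\Big[\frac{\bar v}{V^3}+\mathcal L\Phi+O\Big(\frac\eta{V^3}\Big)+O\Big(\frac{\alpha h}V\Big)\Big].$$
Since $V_t/V_0\to1$ uniformly, the total conditional variance of the martingale is $1+o_P(1)$ times the sum of these expressions weighted by $\ell_t^2$. The four terms contribute as follows.

- The first is a Riemann sum, asymptotic to $9\alpha(\bar v/\omega)N^3/3=3\bar vK^3/\omega$.
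- The partial sums of $\alpha\mathcal L\Phi$ are $O_P(1)$ by (18), and $\ell_t^2$ is monotone. Summation by parts bounds the second by $O_P(\alpha N^2)$.
- The third is $o_P(\alpha N^2)$ by (19).
- The fourth is $O(\alpha^2N^2H)=O_P(\alpha)$.

So the total conditional variance converges in probability to $c_0K^3$, where $c_0=3\bar v/\omega$.

The martingale central limit theorem [7, Corollary 3.1] states that a martingale array with uniformly vanishing increments, whose total conditional variance converges in probability to a constant, is asymptotically centred normal with that variance. This proves the lemma. ∎

Now fix a large time $T$. Let $L_t=(T-t)\alpha\omega/V_t^3$, and let $t_0$ be the first $t\ge T/2$ with $L_t\le N$. It exists because $L_T=0$. By (14) and Markov's inequality,
$$\limsup_{T\to\infty}\Pr\big(L_{\lceil T/2\rceil}\le N\big)\le C\alpha N.$$
Outside this event, $L_{t_0-1}>N$. Hence, for small $\alpha$,
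$$N\ge L_{t_0}\ge e^{-3\alpha R}N-C\alpha\ge N-1.$$
By (13), $V_{t_0}^{3/2}\ge1/\alpha$ with probability tending to one as $T\to\infty$.

Let $\psi$ be a nontrivial character of $\mathbb R/\mathbb Z$, and define $\varphi$ arbitrarily at the centre. Lemma B.3 holds along every admissible sequence, so it is uniform over admissible states and horizons. Apply it at $t_0$ with $n=T-t_0$, using the strong Markov property. This gives
$$\limsup_{\alpha\to0}\ \limsup_{T\to\infty}\ |\mathbb E\,\psi(\varphi_T)|\le e^{-cK^3},$$
with $c>0$ independent of $K$. Since $K$ is arbitrary, the left side is zero.

Consider any limit law of $w_T$, taken as $T\to\infty$ and then $\alpha\to0$ along subsequences. By (13), it is supported on the boundary of the simplex. All nontrivial Fourier coefficients of $\varphi$ vanish under it, so $\varphi$ is uniform. By Lemma A.1(ii), side $j$ has mass $q_j$ and the corners have mass zero. Finally,
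$$\pi_k=\frac{p_k/w_k}{\sum_ip_i/w_i}$$
extends continuously to the interior of side $j$, where $\pi=e_j$. The corresponding limit law of $\pi(T)$ is therefore $\sum_jq_j\delta_{e_j}$. Compactness of the set of laws on the simplex gives the theorem. ∎
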